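\documentclass[oneside,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\widehat{\mathcal{C}}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Counting Anomalous Streams Without Identifying Them: A Distribution-Free Higher Criticism Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Distribution-free tests can reveal that a few among many data streams are anomalous, even when the signal is too weak to tell which. We ask how many there are and what they look like. Each of $n$ independent streams consists of $t$ i.i.d.\ observations, drawn from $F_1$ with probability $\eps\le1/4$ and from $F_0$ otherwise. We construct a confidence set for $(\eps,F_0,F_1)$ that is valid in finite samples for all distributions. For fixed $t\ge3$, and separated distributions with a monotone likelihood ratio, it learns $F_1$ as soon as the anomalies would be detectable from streams of length $t-1$. This condition is necessary, up to logarithmic factors. Under it, the resulting intervals for $\eps$ and for the values of $F_1$ are no longer than those of any valid procedure that knows $F_0$ and sees polylogarithmically fewer streams. For sparse normal data we find the sharp boundaries for one-sided and two-sided counting, for every $t\ge2$. For exponential families with $t=\omega(\log n)$, a variant counts the anomalous streams with vanishing relative error throughout the interior of the sparse detectable region.

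\vspace{0.3cm}\noindent\textbf{Keywords:} honest confidence sets; sparse mixtures; distribution-free inference
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a large collection of data streams, a small fraction of which are anomalous. \citet{SCAH} showed that, for exponential families and sufficiently long streams, a permutation test detects the anomalies under the same first-order condition as an oracle that knows the null distribution. They also pointed out that detection may succeed where identification of the anomalous streams fails. In that regime a small $p$-value is all the analyst gets. It does not say whether ten streams are affected or ten thousand, nor in what way. We show that both questions can be answered in much of this regime, without a model for either distribution.

Formally, we observe $(X_{ij}:i\in[n],j\in[t])$, where $[n]=\{1,\dots,n\}$. The streams $\mathbf X_i=(X_{ij}:j\in[t])$ are i.i.d.\ with law
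\begin{equation}\label{eq:model}
P_\xi=(1-\eps)F_0^{\otimes t}+\eps F_1^{\otimes t},\qquad \xi=(\eps,F_0,F_1).
\end{equation}
The parameter space $\Xi$ consists of all $\eps\in[0,1/4]$ and all pairs of distributions on $\R$. This is the mixture version of the model of \citet{SCAH}, who fix the number of anomalous streams. Here that number is binomial, and equals $n\eps(1+o_{\mathbb P}(1))$ when $n\eps\to\infty$. Counting the anomalies thus amounts to estimating $\eps$ with small \emph{relative} error.

Fix $\alpha\in(0,1/3)$. A confidence bound, interval or band is \emph{honest} if it covers its target with probability at least $1-\alpha$ for every $\xi\in\Xi$. It is \emph{oracle-honest} if it may use $F_0$ and need only cover, for that $F_0$, under every $(\eps,F_1)$. Honest procedures are oracle-honest, so impossibility results for the second class are stronger.

\paragraph{Contributions:} We construct a confidence set, valid on all of $\Xi$, and prove the following.
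\begin{itemize}
\item \emph{Learning costs one more observation per stream than detecting.} For fixed $t\ge3$, and separated distributions with a monotone likelihood ratio, an honest band for $F_1$ can shrink exactly when an oracle could detect the anomalies from streams of length $t-1$, up to logarithmic factors (Theorems~\ref{th:lower} and~\ref{th:band}).
\item \emph{The set is optimal at each parameter.} Under the same conditions, its intervals for $\eps$ and $F_1(x)$ are no longer than any oracle-honest interval based on a constant times $n/\log^{t+1}n$ streams (Theorem~\ref{th:instance}).
\item \emph{There are two new boundaries.} For sparse normal data and every fixed $t\ge2$, we determine where honest lower bounds for $\eps$ become accurate and where honest two-sided intervals do (Theorem~\ref{th:normal}).
\item \emph{With long streams, what can be detected can be counted.} For exponential families with $t=\omega(\log n)$, a blocked version gives intervals of vanishing relative length everywhere above the detection boundary. Its lower endpoint remains valid when each anomalous stream has its own distribution (Theorem~\ref{th:long}).
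\end{itemize}

\paragraph{Related work:} The detection theory for sparse mixtures with a known null is due to \citet{Ing} and \citet{DJ}; see \citet{CW} for general distributions. Distribution-free tests for streams are given by \citet{SCAH} and \citet{SCA}, and \citet{Zou} study identification. None of these works gives confidence statements about $\eps$ or $F_1$.

The closest results on counting concern one statistic per unit with a known null. \citet{MR} give a lower bound for $\eps$ that is valid for all alternatives. In the normal model of Section~\ref{sec:normal} it is consistent when $r>2\beta-1$, which is strictly inside the detectable region. \citet{CJL} reach the detection boundary by assuming that the alternative is Gaussian as well. See also \citet{PS} and \citet{BVJ}. Without a model for the alternative, such data admit no useful upper bound for $\eps$; this is an instance of the one-sided inference of \citet{Don}. Our results show that repeated observations can replace both the known null and the Gaussian assumption, and that they give upper bounds too.

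Model \eqref{eq:model} is known to be identifiable from three observations per stream \citep{HZ,AMR,VS}, and \citet{BJR} estimate it when the parameter is fixed. The factorization of moments that we use is classical in that literature. Our concern is a vanishing weight, where only far tail events carry information. \citet{AGN} study a related approach to non-identifiability in hidden Markov models.

Several further ideas are borrowed. Inverting a confidence band follows \citet{Don} and \citet{CJL}. A bivariate higher criticism statistic for sparse dependence appears in \citet{ZCL}. Judging an interval at each parameter separately follows \citet{CLX}. Aggregating observations into blocks comes from \citet{SCAH}, and our use of H\"older's inequality is in the spirit of the species bound of \citet{Chao}.

\paragraph{Organization:} Section~\ref{sec:normal} introduces the confidence set and gives the boundaries for normal data. Section~\ref{sec:general} treats general distributions, and Section~\ref{sec:long} long streams. Section~\ref{sec:discussion} discusses limitations. The proofs are in Section~\ref{sec:proofs}.

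\paragraph{Notation:} Limits are taken as $n\to\infty$, and $n\ge3$ throughout. We identify a distribution with its distribution function, and measure the width of a band by its diameter in the norm $\|\cdot\|_\infty$. Total variation distance is denoted by $\TV$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\section{A benchmark: normal data}\label{sec:normal}

In this section the data are generated with
\begin{equation}\label{eq:normal}
\eps=n^{-\beta},\qquad F_0=\N(0,1),\qquad F_1=\N(\mu,1),\qquad \mu=\sqrt{2(r/t)\log n},
\end{equation}
where $\beta\in(1/2,1)$ and $r>0$ are fixed. The statistician does not know this, and must remain honest over all of $\Xi$. The detection boundary is \citep{Ing,DJ}
\[
\rho^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}
\]
Separating most anomalous streams from the others needs the much stronger condition $r\ge\beta$ \citep{DJ,CJL}.

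\subsection{A higher criticism confidence set}

A \emph{box} is a product of intervals, bounded or not. For two laws on $\R^t$, let
\[
d(P,Q)=\sup_{R\text{ a box}}\big|\sqrt{P(R)}-\sqrt{Q(R)}\big| .
\]
Let $\widehat P$ be the empirical law of the $n$ streams. Then $d(\widehat P,P)$ is a multivariate higher criticism statistic, with the square root providing the standardization. Define
\[
\C=\{\xi'\in\Xi:\ d(\widehat P,P_{\xi'})\le\eta_t\},\qquad \eta_t^2=\frac4n\big(2t\log(2n)+\log(8n)\big).
\]

\begin{prp}\label{prp:cover}
If the streams are i.i.d.\ from any law $P$ on $\R^t$, then $d(\widehat P,P)\le\eta_t$ with probability at least $1-1/n$. In particular $\C$ contains $\xi$ with probability at least $1-1/n$, for every $\xi\in\Xi$.
\end{prp}

Projecting $\C$ gives an interval for $\eps$ and a band for $F_1$, both honest once $n\ge1/\alpha$.

\subsection{The counting boundaries}

With $c_t=(1-\beta)(t-1)/t$, define
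\[
\rho_t^-(\beta)=\begin{cases}\dfrac{t}{t-1/2}\,(\beta-1/2),&\beta\le\dfrac{3t-2}{4t-3},\\[3mm]\big(\sqrt{\beta+c_t}-\sqrt{c_t}\big)^2,&\text{otherwise},\end{cases}
\qquad
\rho_t^+(\beta)=\begin{cases}\dfrac t{t-1}\,\rho^*(\beta),&t\ge3,\\[3mm]2(1-\sqrt{1-\beta})^2,&t=2.\end{cases}
\]

\begin{theorem}[Counting boundaries]\label{th:normal}
Fix $t\ge2$ and let the data follow \eqref{eq:normal}.
\begin{itemize}
\item[(a)] If $r>\rho_t^-(\beta)$, then $\inf_{\xi'\in\C}\eps'/\eps\to1$ in probability. If $r<\rho_t^-(\beta)$, there is $c>0$ such that every oracle-honest lower bound for $\eps$ is at most $n^{-c}\eps$ with probability at least $1-\alpha-o(1)$.
\item[(b)] If $r>\rho_t^+(\beta)$, then
\[
\sup_{\xi'\in\C}\big(|\eps'/\eps-1|+\|F_1'-F_1\|_\infty\big)\to0\quad\text{in probability.}
\]
If $r<\rho_t^+(\beta)$, there is $c>0$ such that, for large $n$, every honest interval for $\log\eps$ and every honest band for $F_1$ has width at least $c$ with probability at least $1-3\alpha$. For $t\ge3$ this also holds for oracle-honest procedures.
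\end{itemize}
\end{theorem}

One has $\rho^*<\rho_t^-<\rho_t^+$. For moderate sparsity and $t\ge3$, an accurate lower bound costs half an observation per stream compared with detection, and a two-sided interval costs a whole one. For instance, when $t=10$ and $\beta=0.6$ the three boundaries are $0.100$, $0.105$ and $0.111$, while identification needs $r\ge0.6$. Setting $t=1$ in the formula for $\rho_t^-$ gives the boundary $2\beta-1$ of \citet{MR}.

The mechanism is as follows. Suppose the first $t-1$ coordinates of the streams show a significant excess in some box. We cannot tell which streams in the box make up the excess. Their last coordinates nevertheless follow $F_1$, so the way the excess splits along that coordinate reveals $F_1$. Knowing $F_1$, we can work out what fraction of the anomalous streams the box captures, and hence their total number.

\section{Generalization to arbitrary distributions}\label{sec:general}

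The oracle's ability to detect anomalies from streams of length $k$ is measured by
\[
I_k=n\,H^2\big((1-\eps)F_0^{\otimes k}+\eps F_1^{\otimes k},\,F_0^{\otimes k}\big).
\]
A test with vanishing errors exists if and only if $I_k\to\infty$ \citep{CW}. We begin with a lower bound that holds for all distributions.

\begin{theorem}[Lower bound]\label{th:lower}
Let $t\ge2$ and $\eps\in(0,1/8]$, and put $\lambda=\alpha^2/(1+I_{t-1})$. Every oracle-honest interval for $\log\eps$ has length at least $\log(1+\lambda)$, and every oracle-honest band for $F_1$ has width at least $\lambda\|F_1-F_0\|_\infty/(2t)$, each with probability at least $1-3\alpha$.
\end{theorem}

For the converse we impose a condition on the true parameter. It is not used in constructing $\C$ and is not needed for coverage.
\begin{quote}
\textbf{(A)} The likelihood ratio $L=dF_1/dF_0$, with values in $[0,\infty]$, has a nondecreasing version, and $\|F_1-F_0\|_\infty\ge\tau>0$.
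\end{quote}
The monotonicity holds for every positive exponential tilt of $F_0$ and every positive shift of a log-concave density. The two distributions may depend on $n$ in any way, and no moment or smoothness condition is required.

\begin{theorem}[Learning the anomalous distribution]\label{th:band}
Fix $t\ge3$ and $\tau>0$. There is $C=C(t,\tau)$ such that, if (A) holds and $I_{t-1}\ge C\log^tn$, then with probability at least $1-1/n$,
\[
\sup_{\xi'\in\C}\|F_1'-F_1\|_\infty\le C\sqrt{\frac{\log^tn}{I_{t-1}}} .
\]
\end{theorem}

Thus, under (A) and for $\eps\le1/8$, our band shrinks if $I_{t-1}/\log^tn\to\infty$, and no oracle-honest band shrinks if $I_{t-1}$ stays bounded. The bounds in the two theorems do not determine the best possible width. The next result shows that $\C$ attains it, whatever it is, up to a logarithmic factor in the number of streams.

\begin{theorem}[Optimality at each parameter]\label{th:instance}
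Assume the conditions of Theorem~\ref{th:band}. Let $\phi(\xi)$ be either $\eps$ or $F_1(x)$, for some $x\in\R$. There are a constant $c=c(t,\tau,\alpha)>0$ and a number $\ell=\ell(n,\xi,\phi)$ such that:
\begin{itemize}
\item[(i)] the set $\phi(\C)$ has diameter at most $\ell$ with probability at least $1-1/n$;
\item[(ii)] every oracle-honest interval for $\phi$ based on $\lfloor cn/\log^{t+1}n\rfloor$ streams has length at least $\ell$ with probability at least $1-3\alpha$.
\end{itemize}
\end{theorem}

The competing interval may be designed for the very parameter $\xi$ at which it is evaluated.

\begin{rem}
In general, accurate counting is not governed by $I_{t-1}$ alone. Let $F_0$ be uniform on $\{0,1\}$, and let $F_1$ have masses $(1/4,3/4-\gamma,\gamma)$ on $\{0,1,2\}$. Take $\eps=n^{-0.6}$ and $\gamma=n^{-0.3}$. Then (A) holds and $I_{t-1}\ge n\eps\gamma=n^{0.1}$, so $F_1$ can be learned. But replacing $(\eps,\gamma)$ by $(2\eps,\gamma/2)$ changes $P_\xi$ by $O(\eps^2+\eps\gamma^2)=o(1/n)$ in $H^2$. As in a capture--recapture study, counting fails because no stream shows the revealing value twice. Theorem~\ref{th:instance} covers such cases as well.
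\end{rem}

\section{Long streams in exponential families}\label{sec:long}

We now turn to the setting of \citet{SCAH}. Let $F_0$ be fixed, with mean $\mu_0$ and finite variance $\sigma_0^2>0$. Assume $K(\theta)=\log\int e^{\theta x}dF_0(x)$ is finite for some $\theta>0$, and let $dF_\theta=e^{\theta x-K(\theta)}dF_0$. The data are generated with
\begin{equation}\label{eq:exp}
\eps=n^{-\beta},\qquad F_1=F_\theta,\qquad\theta=\sqrt{2r\log n/(\sigma_0^2t)},\qquad \beta\in(1/2,1),\ r>0.
\end{equation}
We also want lower bounds to be valid when the anomalous streams differ from one another, that is, in the \emph{heterogeneous model}
\begin{equation}\label{eq:het}
(1-\eps)F_0^{\otimes t}+\eps\int F^{\otimes t}\,\pi(dF),
\end{equation}
with $\eps\in[0,1/4]$ and with $F_0$ and $\pi$ arbitrary. Useful upper bounds are impossible in this model, since $\pi$ may put mass on $F_0$.

For each even $k$ with $4\le k\le\min\{t,\log n\}$, cut every stream into $k$ blocks of length $\lfloor t/k\rfloor$, discard the remainder, and sum each block. Call a law on $\R^t$ \emph{compatible} if, for all these $k$, the law of its block sums is within $\eta_k$ of their empirical law in the distance $d$. Let $\hat\eps^-$ be the infimum of the weights of compatible laws of the form \eqref{eq:het}. Let $\hat\eps^+$ be the supremum of the weights of compatible laws of the form \eqref{eq:model}.

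\begin{theorem}[Counting down to the detection boundary]\label{th:long}
With probability at least $1-(\log n)/n$, we have $\hat\eps^-\le\eps$ under any law \eqref{eq:het}, and $\hat\eps^-\le\eps\le\hat\eps^+$ under any law \eqref{eq:model}.

Let the data follow \eqref{eq:exp}, with $t=\omega(\log n)$, or with $F_0$ normal and $t\to\infty$. If $r>\rho^*(\beta)$, then $\hat\eps^-/\eps\to1$ and $\hat\eps^+/\eps\to1$ in probability. If $r<\rho^*(\beta)$, every oracle-honest lower bound for $\eps$ is at most zero with probability at least $1-\alpha-o(1)$.
\end{theorem}

In particular, rejecting when $\hat\eps^->0$ is a distribution-free test that attains the detection boundary for $t=\omega(\log n)$. The guarantee for the permutation test of \citet{SCAH} assumes $t=\omega(\log^3n)$.

\section{Discussion}\label{sec:discussion}

Between detection and identification lies a regime in which the anomalous streams can be counted and described without a distributional model. Repeated observations make this possible, and for the models above we have located where the regime begins.

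The results have limitations. Independence of the observations within a stream is essential, and the two-sided statements need a common anomalous distribution. The constants in Theorems~\ref{th:band} and~\ref{th:instance} depend on $t$ and $\tau$, and we do not claim that the logarithmic factors are necessary. The radius $\eta_t$ is conservative. Finally, the study is theoretical: we report no simulations and do not address efficient computation of the projections of $\C$. The ratios of central moments used in the proofs suggest simpler procedures, which would be worth developing.

\section{Proof of the main results}\label{sec:proofs}

\subsection{Preliminaries}

Unprimed quantities refer to the true parameter and primed ones to a competitor. We write $P=P_\xi$ and $\delta=2\eta_t$, and call $\xi'$ \emph{close} if $d(P,P_{\xi'})\le\delta$. By Proposition~\ref{prp:cover}, with probability at least $1-1/n$ the set $\C$ contains $\xi$ and contains only close parameters. All upper bounds thus reduce to deterministic statements about close parameters. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $t$ and $\tau$.

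Let $e(p)=\delta\sqrt p+\delta^2$. We use three elementary facts, for numbers in $[0,1]$:
\begin{itemize}
\item[(F1)] $|\sqrt{p'}-\sqrt p|\lesssim\delta$ if and only if $|p'-p|\lesssim e(p)$;
\item[(F2)] $\lambda e(p)\le e(\lambda p)$ and $\delta p\le e(p)$;
\item[(F3)] $\big|\prod_j\sqrt{p_j'}-\prod_j\sqrt{p_j}\big|\le\sum_j\big|\sqrt{p_j'}-\sqrt{p_j}\big|$.
\end{itemize}

\paragraph{Central moments:} Let $G=(1-\eps)F_0+\eps F_1$ and $\Delta=F_1-F_0$. A box with $k<t$ sides is padded with copies of $\R$; by exchangeability, the order of the sides is irrelevant. For $R=T_1\times\dots\times T_k$, conditioning on the type of the stream gives
\begin{equation}\label{eq:kappa}
\kappa(R):=\E\prod_{j=1}^k\big(\mathbf 1\{X_{1j}\in T_j\}-G(T_j)\big)=w_k(\eps)\prod_{j=1}^k\Delta(T_j),
\end{equation}
where $w_k(\eps)=\eps(1-\eps)\big[(1-\eps)^{k-1}-(-\eps)^{k-1}\big]$. For $k\ge2$ the function $w_k(\eps)/\eps$ is smooth on $[0,1/4]$, takes values in $(0,1]$, and equals $1$ at zero.

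Call an interval $T$ \emph{positive} if $\Delta(T)\ge0$ and \emph{negative} otherwise. A box is positive if all its sides are. For a positive box with at least two sides and $P(R)>0$, define
\[
z(R)=\frac{\kappa(R)}{\delta\sqrt{P(R)}} .
\]
Since $0\le\kappa(R)\le P(R)$, we have $z(R)\le\sqrt{P(R)}/\delta\le1/\delta$. In particular,
\begin{equation}\label{eq:ez}
z(R)\ge1\quad\Longrightarrow\quad e(P(R))\le2\kappa(R)/z(R).
\end{equation}
The following two lemmas, like the later ones, are proved at the end of the section.

\begin{lem}\label{lem:moments}
Let $P'$ be an exchangeable law with $d(P,P')\le\delta$, and define $\kappa'$ by the expectation in \eqref{eq:kappa}, using $P'$ and its marginal. Let $R$ be a positive box or a single interval. If $\tilde R$ is $R$ or is obtained from it by appending sides, then $|\kappa'(\tilde R)-\kappa(\tilde R)|\lesssim e(P(R))$.
\end{lem}

\begin{lem}\label{lem:onemore}
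Let $t\ge3$. Suppose that $\Delta(T_\star)\ge\tau$ for an interval $T_\star$, and that a positive box $R$ with $t-1$ sides has $z=z(R)\ge z_0$, where $z_0=z_0(t,\tau)$ is large enough. Then every close $\xi'$ satisfies $\Delta'(T_\star)\gtrsim1$ and
\[
|\eps'-\eps|\lesssim\delta,\qquad|\Delta'(T)-\Delta(T)|+|F_1'(T)-F_1(T)|\lesssim1/z\quad\text{for all intervals }T.
\]
\end{lem}

\paragraph{Hellinger bounds:} We use the joint convexity of $H^2$ and the standard inequalities
\[
H^2(P,Q)\le\int\frac{(p-q)^2}{p+q}\le2\TV(P,Q),\qquad\TV(P^{\otimes n},Q^{\otimes n})\le\sqrt{nH^2(P,Q)} .
\]
By the last one, a procedure that covers $\phi(\xi')$ with probability $1-\alpha$ under $\xi'$ satisfies
\begin{equation}\label{eq:twopoint}
\mathbb P_\xi\big(\phi(\xi')\text{ is covered}\big)\ge1-\alpha-\sqrt{nH^2(P_\xi,P_{\xi'})} .
\end{equation}
For streams of length $k$, let $f_0,f_1$ be densities of $F_0^{\otimes k},F_1^{\otimes k}$, and put $p=(1-\eps)f_0+\eps f_1$ and $\Lambda_k=f_1/f_0$. Since $\int f_1^2/p\ge1$ by the Cauchy--Schwarz inequality,
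\begin{equation}\label{eq:Ibound}
\frac{I_k}n\le\eps^2\int\frac{f_1^2+f_0^2}{p+f_0}\le2\int\frac{(\eps f_1)^2}p\le\frac83\,\eps\,\E_1\min\{1,\eps\Lambda_k\},
\end{equation}
where $\E_1$ is expectation under $F_1^{\otimes k}$.

\paragraph{An exponent:} For $r>0$ let
\begin{equation}\label{eq:psi}
\psi(r)=\max_{0\le s\le\sqrt{1-\beta}}\big\{1-2\beta+(s+\sqrt r)^2-2s^2\big\}=\begin{cases}1-2\beta+2r,&r\le1-\beta,\\(\sqrt{1-\beta}+\sqrt r)^2-1,&r>1-\beta.\end{cases}
\end{equation}
Direct calculation shows that $\psi'>1$, that $\psi(\rho^*(\beta))=0$, and that $\rho_t^-(\beta)$ is the root of $r\mapsto\psi((t-1)r/t)+r/t$. This gives the ordering of the boundaries stated after Theorem~\ref{th:normal}. Moreover,
\begin{equation}\label{eq:zeta}
1-\beta-\zeta\beta+r\zeta(1+\zeta)=\zeta\psi(r)\qquad\text{for }\zeta=\zeta(r):=\min\big\{1,\sqrt{(1-\beta)/r}\big\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prp:cover}}
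\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL}. For a class of sets that picks out at most $S$ subsets of any $2n$ points, each of the suprema
\[
\sup_R\frac{P(R)-\widehat P(R)}{\sqrt{P(R)}},\qquad\sup_R\frac{\widehat P(R)-P(R)}{\sqrt{\widehat P(R)}}
\]
is at most $2\sqrt{(\log S+\log(4/\gamma))/n}$ with probability at least $1-\gamma$. For boxes, $S\le(2n)^{2t}$. Take $\gamma=1/(2n)$ and note that $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max\{p,q\}}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:normal}}
\begin{proof}
Put $b=\sqrt{r/t}$ and $\bar r=(t-1)b^2$. For $a\ge0$ let
\[
B_a=\big((a+b)\sqrt{2\log n}-(\log n)^{1/4},\ \infty\big).
\]
Then $F_1(B_0)\to1$ and $\Delta(B_0)\to1$. For each fixed $a\ge 0$,
\begin{equation}\label{eq:tails}
F_0(B_a)=n^{-(a+b)^2+o(1)},\qquad F_1(B_a)=n^{-a^2+o(1)},\qquad\Delta(B_a)=n^{-a^2+o(1)}.
\end{equation}
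Hence $z(B_{a_1}\times\dots\times B_{a_k})^2=n^{V_k(a_1,\dots,a_k)+o(1)}$ for $k\ge2$, where
\begin{equation}\label{eq:V}
V_k(a_1,\dots,a_k)=\min\Big\{1-2\beta+\sum_j\big[(a_j+b)^2-2a_j^2\big],\ 1-\beta-\sum_ja_j^2\Big\}.
\end{equation}
This function is continuous, symmetric and concave. For $a=s/\sqrt{t-1}$, the two entries of the minimum in $V_{t-1}(a,\dots,a)$ are $1-2\beta+(s+\sqrt{\bar r})^2-2s^2$ and $1-\beta-s^2$. Appending a zero coordinate adds $b^2$ to the first. So by \eqref{eq:psi}:
\begin{itemize}
\item if $r>\rho_t^-(\beta)$, there is $a\ge0$ with $V_t(a,\dots,a,0)>0$;
\item if $\bar r>\rho^*(\beta)$, there is $a\ge0$ with $V_{t-1}(a,\dots,a)>0$.
\end{itemize}

\paragraph{A chain of boxes:} Suppose $r>\rho_t^-(\beta)$, and take $a$ as in the first item. Let $\xi'$ be close; the $o(1)$ terms below are uniform in $\xi'$. Put $\chi(u)=\log|\Delta'(B_u)/\Delta(B_u)|$. At any fixed point where $V_t>0$, Lemma~\ref{lem:moments} and \eqref{eq:ez} give $\kappa'/\kappa\to1$. By \eqref{eq:kappa}, this means that all terms in the following display are finite and
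\begin{equation}\label{eq:linear}
\log\frac{w_t(\eps')}{w_t(\eps)}+\sum_{j=1}^t\chi(a_j)=o(1).
\end{equation}
By symmetry and concavity, $V_t$ is positive on the segment $\{(a,\dots,a,a-u,u):0\le u\le a\}$. By compactness, there is a fixed $N$ such that, with $u_i=ia/N$, it is positive at both
\[
(a,\dots,a,a-u_i,u_i)\quad\text{and}\quad(a,\dots,a,a-u_i,u_{i+1}),\qquad0\le i<N.
\]
Subtracting \eqref{eq:linear} at these two points gives $\chi(u_{i+1})-\chi(u_i)=o(1)$. Hence $\chi(a)=\chi(0)+o(1)$. Using \eqref{eq:linear} at $(a,\dots,a,0)$, and $\Delta(B_0)\to1$, we obtain
\begin{equation}\label{eq:chain}
w_t(\eps')\,|\Delta'(B_0)|^t=(1+o(1))\,\eps .
\end{equation}

\paragraph{Upper bounds:} Since $|\Delta'|\le1$ and $w_t(\eps')\le\eps'$, \eqref{eq:chain} gives $\eps'\ge(1-o(1))\eps$. This proves the first claim of (a).

For (b), let $r>\rho_t^+(\beta)$. It suffices to show that $\Delta'(B_0)\to1$ and $\|F_1'-F_1\|_\infty\to0$. Indeed, \eqref{eq:chain} then gives $w_t(\eps')/\eps\to1$, so $\eps'\to0$ and $\eps'/\eps\to1$. For $t\ge3$ we have $\bar r>\rho^*(\beta)$, and both claims follow from Lemma~\ref{lem:onemore} with $R=B_a^{t-1}$, $T_\star=B_0$ and $\tau=1/2$.

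For $t=2$ we have $b>1-\sqrt{1-\beta}$. So there is $a\in[0,\sqrt{1-\beta})$ with $(a+b)^2>\beta+a^2$. For $B=B_a$, \eqref{eq:tails} gives $F_0(B)=o(\eps F_1(B))$ and $\delta^2=o(G(B))$. Therefore, uniformly over intervals $T$,
\[
qF_1'(T)+(1-q)F_0'(T)=\frac{P'(B\times T)}{G'(B)}=\frac{P(B\times T)}{G(B)}+o(1)=F_1(T)+o(1),
\]
where $q=\eps'F_1'(B)/G'(B)\in[0,1]$. Now $F_0'(B_0)\le\frac43G'(B_0)\to0$, because $G(B_0)\to0$. Taking $T=B_0$ shows that $qF_1'(B_0)\to1$. Hence $q\to1$, and both claims follow.

\paragraph{Lower bound in (a):} Let $r<\rho_t^-(\beta)$. Fix a small $h>0$ and let $B=((b+h)\sqrt{2\log n},\infty)$. Take
\[
F_0'=F_0,\qquad F_1'=F_1(\cdot\mid B),\qquad\eps'=\eps F_1(B)^t=\eps\,n^{-th^2+o(1)}.
\]
With densities on $\R^t$, we have $p-p'=\eps f_1\mathbf 1_{(B^t)^c}-(\eps-\eps')f_0$. Outside $B$, the likelihood ratio of one observation is at most $n^{b^2+2bh}$. A union bound over the coordinate that falls outside $B$ gives, for $\zeta=\zeta(\bar r)$,
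\[
nH^2(P,P')\lesssim n\eps^2+n\eps\,\E_1\big(\eps\,n^{b^2+2bh}\Lambda_{t-1}\big)^\zeta=n\eps^2+n^{\zeta[\psi(\bar r)+b^2+2bh]}.
\]
Here we used $\min\{1,x\}\le x^\zeta$, the identity $\E_1\Lambda_{t-1}^\zeta=n^{\bar r\zeta(1+\zeta)}$, and \eqref{eq:zeta}. Since $\psi(\bar r)+b^2<0$, the bound vanishes for small $h$. Now apply \eqref{eq:twopoint}.

\paragraph{Lower bound in (b):} Let $r<\rho_t^+(\beta)$. If $t\ge3$, then \eqref{eq:Ibound} and the same calculation give $I_{t-1}\lesssim n^{\zeta\psi(\bar r)}\to0$. Theorem~\ref{th:lower}, which is proved independently below, gives the claim.

If $t=2$, choose $a>\sqrt{1-\beta}$ with $b^2+2ab<\beta$. Let $\tilde F_1$ be $F_1$ conditioned on $(-\infty,(a+b)\sqrt{2\log n}]$. Replacing $F_1$ by $\tilde F_1$ changes $P$ by at most $n^{-\beta-a^2+o(1)}=o(1/n)$ in total variation. Also $d\tilde F_1/dF_0=o(1/\eps)$ uniformly. Put $\tilde\Delta=\tilde F_1-F_0$ and
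\[
\eps'=2\eps,\qquad\gamma^2=\frac{\eps(1-\eps)}{\eps'(1-\eps')},\qquad F_0'=F_0-(2\gamma-1)\eps\tilde\Delta,\qquad F_1'=F_0+\big(\eps+(1-2\eps)\gamma\big)\tilde\Delta .
\]
As $\gamma\to1/\sqrt2$, these are probability measures for large $n$. For $t=2$ one has $P_\xi=G\otimes G+\eps(1-\eps)\Delta\otimes\Delta$. Since $G'=F_0+\eps\tilde\Delta$ and $\Delta'=\gamma\tilde\Delta$, it follows that $P_{\xi'}=P_{(\eps,F_0,\tilde F_1)}$. Yet $\eps'=2\eps$ and $\|F_1'-F_1\|_\infty\to1-1/\sqrt2$. By \eqref{eq:twopoint}, an honest procedure covers both parameters with probability at least $1-2\alpha-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Define $\gamma$ by $(1-\gamma)^t=1/(1+\lambda)$, so that $\gamma\ge\lambda/(2t)$. Take
\[
\eps'=(1+\lambda)\eps,\qquad F_0'=F_0,\qquad F_1'=(1-\gamma)F_1+\gamma F_0 .
\]
Expanding the product gives $\eps'F_1'^{\otimes t}=\eps F_1^{\otimes t}+\lambda\eps Q$. Here $Q$ is a mixture of products of $F_0$ and $F_1$, each with at most $t-1$ factors equal to $F_1$. With $a=\lambda/(1-\eps)\le1$ and $Q_\eps=(1-\eps)F_0^{\otimes t}+\eps Q$, we have
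\[
P'=\eps F_1^{\otimes t}+(1-\eps)\big[(1-a)F_0^{\otimes t}+aQ_\eps\big].
\]
By convexity, $H^2(P,P')\le\lambda H^2(F_0^{\otimes t},Q_\eps)$. By convexity again, and since $I_k$ is nondecreasing in $k$, this is at most $\lambda I_{t-1}/n\le\alpha^2/n$. By \eqref{eq:twopoint}, both parameters are covered with probability at least $1-3\alpha$. Finally, $\|F_1'-F_1\|_\infty=\gamma\|F_1-F_0\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:band}}
\begin{proof}
Under (A), the interval $T_\star=\{L\ge1\}$ satisfies $\Delta(T_\star)=\TV(F_0,F_1)\ge\tau$. The next lemma shows that one box captures nearly all of the oracle's information.

\begin{lem}\label{lem:box}
If $t\ge3$, (A) holds and $I_{t-1}\ge1$, then some positive box $R$ with $t-1$ sides has $z(R)^2\gtrsim I_{t-1}/\log^tn$.
\end{lem}

For $C$ large enough this box has $z(R)\ge z_0$, and Lemma~\ref{lem:onemore} gives the theorem.
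\end{proof}

\subsection{Proof of Theorem~\ref{th:instance}}
\begin{proof}
For a box $R$ with $k$ sides, let $U(R)=(1-\eps)F_0^{\otimes k}(R)$ and $M(R)=\eps F_1^{\otimes k}(R)$, so that $P(R)=U(R)+M(R)$. The main step is that each summand is determined as accurately as the sum.

\begin{lem}\label{lem:components}
Under the conditions of Lemma~\ref{lem:onemore}, every close $\xi'$ and every box $R$ satisfy $|M'(R)-M(R)|\lesssim e(P(R))$.
\end{lem}

Those conditions hold here, as in the previous proof. We claim that for every close $\xi'$ there is $\xi''=(\eps',F_0,F_1'')$, with the \emph{true} null distribution, such that
\begin{equation}\label{eq:twin}
F_1''(x)=F_1'(x)\qquad\text{and}\qquad H^2(P,P_{\xi''})\lesssim(\log^{t+1}n)/n .
\end{equation}

Note that $n^{-1/2}\le\delta\le1$. Partition $\R$ into the intervals $\{L<\delta^2\}$ and $\{L\ge\delta^{-2}\}$, and $O(\log n)$ intermediate intervals on each of which $L$ varies by a factor of at most two. Cut the partition at $x$ as well. To each nonempty cell $J$ attach a probability measure $\nu_J$ on $J$:
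\begin{itemize}
\item $\nu_J=F_0(\cdot\mid J)$ if $J\subset\{L<\delta^2\}$ and $F_0(J)>0$;
\item otherwise $\nu_J=F_1(\cdot\mid J)$, or an arbitrary law on $J$ if $F_1(J)=0$.
\end{itemize}
Since $F_0(L\ge\delta^{-2})\le\delta^2$, we have
\begin{equation}\label{eq:nu}
F_0(J)>\delta^2\quad\Longrightarrow\quad\nu_J\le2F_0(\cdot\mid J).
\end{equation}
Set $F_1''=\sum_JF_1'(J)\nu_J$, so that $F_1''(x)=F_1'(x)$. Also set $\tilde F_1=\sum_JF_1(J)\nu_J$ and $\tilde P=P_{(\eps,F_0,\tilde F_1)}$. The laws $\tilde F_1$ and $F_1$ differ only on $\{L<\delta^2\}$, which has mass at most $\delta^2$ under both. Hence $H^2(P,\tilde P)\le2t\delta^2$.

For a product $R$ of $t$ cells, let $\nu_R$ denote the density of the product of the corresponding $\nu_J$. Then
\[
p''-\tilde p=(\eps-\eps')f_0+\sum_R\big(M'(R)-M(R)\big)\nu_R,
\]
and the $\nu_R$ have disjoint supports. So
\[
H^2(\tilde P,P_{\xi''})\lesssim(\eps-\eps')^2+\sum_R\big(M'(R)-M(R)\big)^2\int\frac{\nu_R^2}{\tilde p+p''} .
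\]
The first term is $O(\delta^2)$ by Lemma~\ref{lem:onemore}. So is each summand, as we now check.

If $U(R)\le M(R)+\delta^2$, Lemma~\ref{lem:components} and (F1) give $|\sqrt{M'(R)}-\sqrt{M(R)}|\lesssim\delta$. The integral is at most $1/(M(R)+M'(R))$, so the summand is $O(\delta^2)$.

If $U(R)>M(R)+\delta^2$, then \eqref{eq:nu} applies to every side of $R$, and the integral is at most $2^t/U(R)$. Lemma~\ref{lem:components} gives $(M'(R)-M(R))^2\lesssim\delta^2U(R)$, so the summand is again $O(\delta^2)$.

There are $O(\log^tn)$ summands and $\delta^2\lesssim(\log n)/n$, which proves \eqref{eq:twin}.

Now let $\ell$ be the diameter of $\{\phi(\xi'):\xi'\text{ close}\}$. Then (i) holds. With $n_0=\lfloor cn/\log^{t+1}n\rfloor$ and $c$ small, \eqref{eq:twin} gives $n_0H^2(P,P_{\xi''})\le\alpha^2/4$. Also $\phi(\xi'')=\phi(\xi')$. By \eqref{eq:twopoint}, an oracle-honest interval based on $n_0$ streams covers any two given points of the above set with probability at least $1-3\alpha$. Letting their distance increase to $\ell$ proves (ii).
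\end{proof}

\subsection{Proof of Theorem~\ref{th:long}}
\begin{proof}
Coverage follows from Proposition~\ref{prp:cover} and a union bound over $k$. Note that taking block sums preserves the forms \eqref{eq:model} and \eqref{eq:het}, with the same weight.

Let $r>\rho^*(\beta)$. By \eqref{eq:psi}, we can fix $s\in(0,\sqrt{1-\beta})$ and then an even $k\ge4$ such that
\[
1-2\beta+\frac jk\big[(s+\sqrt r)^2-2s^2\big]>0\qquad\text{for }j=k-1,k.
\]
Put $a=s/\sqrt k$, $b=\sqrt{r/k}$ and $m=\lfloor t/k\rfloor$. From now on we work with the $k$ block sums, so $k$ takes the role of $t$ in Lemma~\ref{lem:moments}.

\paragraph{Tails:} For a block sum $S$, let $W=(S-m\mu_0)/(\sigma_0\sqrt{2m\log n})$. For bounded $u\ge0$, let $Q_u$ be the law of a block whose natural parameter is $u\sqrt{2\log n/(\sigma_0^2m)}$. As $\theta\downarrow0$,
\[
K(\theta)=\mu_0\theta+\tfrac12\sigma_0^2\theta^2+o(\theta^2),\qquad K'(\theta)=\mu_0+\sigma_0^2\theta+o(\theta),\qquad K''(\theta)=\sigma_0^2+o(1).
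\]
For normal $F_0$ there are no error terms. Under either assumption on $t$, therefore, $W-u\to0$ in $Q_u$-probability and
\[
dQ_u/dQ_0=n^{2uW-u^2+o(1)},
\]
with a deterministic $o(1)$ that is uniform for bounded $u$. For $v>u$, changing measure to $Q_v$ gives $Q_u(W>v)\le n^{-(v-u)^2+o(1)}$. Changing measure to $Q_{\tilde v}$ with $\tilde v>v$, and then letting $\tilde v\downarrow v$, gives the matching lower bound.

Null blocks have $u=0$, and anomalous blocks have $u=\sqrt{rm/t}\to b$. So the half-line $B=\{W>a+b\}$ satisfies \eqref{eq:tails}. By \eqref{eq:V} and the choice of $k$, both $z(B^{k-1})$ and $z(B^k)$ tend to infinity. Write $\kappa_j'=\kappa'(B^j)$. On the coverage event, Lemma~\ref{lem:moments}, \eqref{eq:kappa} and \eqref{eq:ez} show that, uniformly over compatible laws of the form \eqref{eq:het},
\begin{equation}\label{eq:ratio}
\frac{(\kappa_{k-1}')^k}{(\kappa_k')^{k-1}}=(1+o(1))\,\eps .
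\end{equation}

\paragraph{The upper endpoint:} For a law of the form \eqref{eq:model}, the left side of \eqref{eq:ratio} equals $w_{k-1}(\eps')^k/w_k(\eps')^{k-1}$. This is $\eps'$ times a positive continuous function on $[0,1/4]$ that equals $1$ at zero. Hence $\eps'/\eps\to1$.

\paragraph{The lower endpoint:} Under a compatible law \eqref{eq:het}, let $F$ be the random distribution of the block sums of a stream, and put $D=F(B)-G'(B)$. Then $\E D=0$ and $\kappa_j'=\E D^j$. Outside an event $A$ of probability $\eps'$, the variable $D$ equals a constant $d_0$. By H\"older's inequality,
\[
(1-\eps')|d_0|=|\E D\mathbf 1_A|\le(\eps')^{1-1/k}\|D\|_k,\qquad\E|D|^{k-1}\mathbf 1_A\le(\eps')^{1/k}\|D\|_k^{k-1}.
\]
Since $k$ is even, $\|D\|_k^k=\kappa_k'$. Therefore
\[
\frac{|\kappa_{k-1}'|}{(\kappa_k')^{(k-1)/k}}\le(\eps')^{1/k}+(4/3)^{k-1}(\eps')^{(k-1)^2/k}.
\]
If $\eps'\le\eps$, the right side is $(1+o(1))(\eps')^{1/k}$. So \eqref{eq:ratio} gives $\eps'\ge(1-o(1))\eps$, as required.

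\paragraph{Below the boundary:} Let $r<\rho^*(\beta)$ and $\zeta=\zeta(r)$. For the original streams, the expansion of $K$ gives
\[
\E_1\Lambda_t^\zeta=\exp\big\{t[K((1+\zeta)\theta)-(1+\zeta)K(\theta)]\big\}=n^{r\zeta(1+\zeta)+o(1)}.
\]
By \eqref{eq:Ibound} and \eqref{eq:zeta}, $I_t\le n^{\zeta\psi(r)+o(1)}\to0$. Apply \eqref{eq:twopoint} with $\xi'=(0,F_0,F_1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
Let $\tilde R=T_1\times\dots\times T_k$. Expanding the product shows that $\kappa(\tilde R)$ is a signed sum, over $A\subset[k]$, of the terms
\[
u_A=P\Big(\prod_{j\in A}T_j\Big)\prod_{j\notin A}G(T_j).
\]
By (F3) and (F1), $|u_A'-u_A|\lesssim e(u_A)$. It remains to see that $u_A\le P(R)$. Dropping the appended sides can only increase $u_A$, so assume $\tilde R=R$. For a single interval the claim is clear. For a positive box, write $P(R)=\E\prod_jF_Z(T_j)$, where $Z\in\{0,1\}$ is the type of the stream. Each factor is nonnegative and nondecreasing in $Z$, so Chebyshev's association inequality gives $u_A\le P(R)$.
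\end{proof}

\subsection{Proof of Lemma~\ref{lem:onemore}}
\begin{proof}
By Lemma~\ref{lem:moments} and \eqref{eq:ez}, both $|\kappa'(R)-\kappa(R)|$ and $|\kappa'(R\times T)-\kappa(R\times T)|$ are $O(\kappa(R)/z)$. In particular $\kappa'(R)\ge\kappa(R)/2>0$ for $z_0$ large. By \eqref{eq:kappa}, $\kappa(R\times T)/\kappa(R)=v(\eps)\Delta(T)$, where $v=w_t/w_{t-1}$ extends to a smooth positive function on $[0,1/4]$. The same holds with primes. Hence
\begin{equation}\label{eq:v}
|v(\eps')\Delta'(T)-v(\eps)\Delta(T)|\lesssim1/z\qquad\text{for all intervals }T.
\end{equation}
For $z_0$ large this gives $\Delta'(T_\star)\gtrsim1$.

Let $\kappa_j=\kappa(T_\star^j)$ and $y=(1-2\eps)\Delta(T_\star)$. Both $y$ and $y'$ lie between a positive constant and $1$. By \eqref{eq:kappa},
\[
\kappa_3=y\kappa_2,\qquad\kappa_2/y^2=g(\eps):=\frac{\eps(1-\eps)}{(1-2\eps)^2}.
\]
By Lemma~\ref{lem:moments}, and since $\delta\le1/z\le1$, we have $|\kappa_j'-\kappa_j|\lesssim\delta$ for $j=2,3$. Therefore
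\[
\kappa_2(y-y')=(\kappa_3-\kappa_3')+y'(\kappa_2'-\kappa_2)=O(\delta),
\]
and so $|g(\eps')-g(\eps)|\lesssim\delta$. The derivative of $g$ is $(1-2\eps)^{-3}\ge1$, so $|\eps'-\eps|\lesssim\delta\le1/z$. Now \eqref{eq:v} gives the bound for $\Delta'$. The identity $F_1=G+(1-\eps)\Delta$ gives the bound for $F_1'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:box}}
\begin{proof}
Let $k=t-1$. Since $1\le I_k\le2n\eps$, the integer $N=\lceil\log_2(1/\eps)\rceil$ is $O(\log n)$. Partition $\R$ into
\[
J_0=\{L<2\},\qquad J_l=\{2^l\le L<2^{l+1}\}\quad(0<l<N),\qquad J_N=\{L\ge2^N\}.
\]
For $0\le l\le N$, the set $T^{(l)}=\{L\ge2^l\}$ is a positive interval, and
\[
F_0(T^{(l)})\le2^{-l}F_1(T^{(l)}),\qquad\Delta(T^{(l)})\gtrsim F_1(T^{(l)})\gtrsim F_1(J_l).
\]
For $l\ge1$ these are immediate. For $l=0$ they use $\Delta(T^{(0)})\ge\tau$.

Fix $l_1,\dots,l_k$. Put $R=\prod_jT^{(l_j)}$, $M(R)=\eps F_1^{\otimes k}(R)$ and $q=\min\{1,\eps2^{l_1+\dots+l_k}\}$. On the cell $\prod_jJ_{l_j}$ we have $\min\{1,\eps\Lambda_k\}\lesssim q$; when some $l_j=N$ this holds because $q=1$. The cell therefore contributes $O(qM(R))$ to $\eps\,\E_1\min\{1,\eps\Lambda_k\}$. If $M(R)>0$, then
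\[
\frac{M(R)}{P(R)}\ge\frac\eps{\eps+2^{-(l_1+\dots+l_k)}}\ge\frac q2\qquad\text{and}\qquad\kappa(R)\gtrsim M(R).
\]
So the contribution is $O(\kappa(R)^2/P(R))=O(\delta^2z(R)^2)$. There are $(N+1)^k$ cells. By \eqref{eq:Ibound}, one of these boxes has $I_k/n\lesssim\delta^2z(R)^2\log^kn$, which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:components}}
\begin{proof}
Since $|P'(R)-P(R)|\lesssim e(P(R))$, the claim for $M$ is equivalent to the same claim for $U$. We use induction on the number of sides. With no sides, $M=\eps$ and $P=1$, and the claim is part of Lemma~\ref{lem:onemore}.

\paragraph{One side:} Let $T$ be an interval, let $y$ be as in the proof of Lemma~\ref{lem:onemore}, and put $a=\kappa(T\times T_\star)$. Then $\kappa(T\times T_\star^2)=ya$. By Lemma~\ref{lem:moments}, both $|a'-a|$ and $|y'a'-ya|$ are $O(e(G(T)))$. Hence so are $|a(y'-y)|$ and $|a'/y'-a/y|$. Now
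\[
\eps\Delta(T)=\frac{1-2\eps}{1-\eps}\cdot\frac ay,\qquad|\eps\Delta(T)|\le G(T),\qquad|\eps'-\eps|\lesssim\delta .
\]
With (F2), these give $|\eps'\Delta'(T)-\eps\Delta(T)|\lesssim e(G(T))$. Since $F_0=G-\eps\Delta$,
\begin{equation}\label{eq:F0}
|F_0'(T)-F_0(T)|\lesssim e(G(T))\lesssim\delta .
\end{equation}
The claim for $U(T)=(1-\eps)F_0(T)$ follows, because $F_0(T)\le\frac43G(T)$.

\paragraph{Two sides of opposite signs:} Let $R=T_1\times T_2$, with $T_2$ negative. For any box $\tilde R$ with at most two sides,
\[
P(\tilde R\times T_\star)-F_0(T_\star)P(\tilde R)=M(\tilde R)\Delta(T_\star),
\]
and likewise with primes. By \eqref{eq:F0} and (F2),
\begin{equation}\label{eq:mixed}
|M'(\tilde R)\Delta'(T_\star)-M(\tilde R)\Delta(T_\star)|\lesssim e(P(\tilde R)).
\end{equation}
Taking $\tilde R=T_1$ and using the case of one side gives $M(T_1)|\Delta'(T_\star)-\Delta(T_\star)|\lesssim e(G(T_1))$. Multiply by $F_1(T_2)$. As $T_2$ is negative, $F_1(T_2)G(T_1)\le P(R)$, so (F2) gives
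\[
M(R)\,|\Delta'(T_\star)-\Delta(T_\star)|\lesssim e(P(R)).
\]
The claim follows from \eqref{eq:mixed} with $\tilde R=R$, since $\Delta'(T_\star)\gtrsim1$.

\paragraph{All other boxes:} Every remaining box has two sides of the same sign. Write it as $R=R_0\times T_1\times T_2$, where $T_1$ and $T_2$ are such sides. Put $R_j=R_0\times T_j$. By induction, the claim holds for $R_0$, $R_1$ and $R_2$.

If the two sides are positive, let $m=U(R_0)$ and $q_j=F_0(T_j)$. If they are negative, let $m=M(R_0)$ and $q_j=F_1(T_j)$. In both cases $q_j=\min\{F_0(T_j),F_1(T_j)\}$, so
\[
q_jP(R_0)\le P(R_j),\qquad q_2P(R_1)\le P(R),\qquad q_1P(R_2)\le P(R).
\]
Let $m'$ and $q_j'$ be the same components of $\xi'$. We must bound $m'q_1'q_2'-mq_1q_2$. The induction hypothesis and (F2) give
\begin{equation}\label{eq:increment}
m'(q_j'-q_j)=(m'q_j'-mq_j)-q_j(m'-m)=O(e(P(R_j))).
\end{equation}
In the identity
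\begin{align*}
m'q_1'q_2'-mq_1q_2={}&q_1q_2(m'-m)+q_2m'(q_1'-q_1)+q_1m'(q_2'-q_2)\\
&+m'(q_1'-q_1)(q_2'-q_2),
\end{align*}
the first three terms are therefore $O(e(P(R)))$. If the sides are positive, the last term is $O(\delta^2)$ by \eqref{eq:F0}, and we are done.

Suppose the sides are negative, and let $C_0$ be a large constant. If $M(R_0)\ge U(R_0)+C_0\delta^2$, then $P(R_0)\le2m$, and the induction hypothesis gives $m'\ge m/2$. By \eqref{eq:increment}, the last term is then $O(e(2m)^2/m')=O(\delta^2)$, and we are done.

Otherwise $P(R_0)\lesssim U(R_0)+\delta^2$, and we argue with $U$ instead. The induction hypothesis and (F1) give $|\sqrt{U'(R_0)}-\sqrt{U(R_0)}|\lesssim\delta$. As $T_j$ is negative, $G(T_j)\le F_0(T_j)$, so \eqref{eq:F0} and (F1) give $|\sqrt{F_0'(T_j)}-\sqrt{F_0(T_j)}|\lesssim\delta$. By (F3) and (F1),
\[
|U'(R)-U(R)|\lesssim e(U(R))\le e(P(R)).
\]
This completes the induction.
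\end{proof}

\end{document}
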